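\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Negative Lyapunov exponents, tilings and functional dependence in continuous and threshold autoregressions with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary autoregressions $X_t=r(X_{t-1})+\varepsilon_t$ on $\R^d$ whose i.i.d.\ innovations have an almost everywhere positive density and whose regression function has a log-integrable pointwise Lipschitz constant. Suppose that the top Lyapunov exponent is negative. We show that the process is a causal function of its own innovations unless the basins of the synchronous coupling form nontrivial translational tilings of $\R^d$. We then exclude such tilings, in every dimension, when $r$ is continuous and when $r$ is piecewise affine with finitely many polyhedral regimes. No contraction, monotonicity, invertibility or two-point condition is assumed. The conclusion can fail for a nonlinear $r$ with a single jump. Under a geometric drift condition and a moment condition, the natural functional dependence coefficients decay geometrically for Lipschitz models, and for threshold models whose noise has bounded marginal densities in all directions. For these models, this answers a question of Doukhan and Truquet on negative exponents, and settles the negative exponent case of their question on drift conditions and thresholds.
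\end{abstract}

\noindent{\sl 2020 Mathematics Subject Classification:} Primary 60J05; secondary 37H15, 52C22, 62M10.\\
\noindent{\sl Keywords and Phrases:} Functional dependence, Lyapunov exponent, synchronous coupling, threshold autoregression, translational tiling.

\section{Introduction}

Much of the asymptotic theory of nonlinear time series starts from a causal representation
\begin{equation}\label{BS}
X_t=H(\varepsilon_t,\varepsilon_{t-1},\ldots)
\end{equation}
in terms of i.i.d.\ variables. Following \cite{Wu}, dependence is measured by
\[
\delta_q(n)=\|X_n-X_n^*\|_q,
\]
where $X_n^*$ is computed from \eqref{BS} after replacing $\varepsilon_0$ by an independent copy. For an autoregression
\begin{equation}\label{ar}
X_t=f_t(X_{t-1}),\qquad f_t(x)=r(x)+\varepsilon_t,\qquad x\in\R^d,
\end{equation}
one would like \eqref{BS} to hold with the innovations of the model. We then speak of the \emph{natural representation}. It is usually obtained from a contraction hypothesis on the random maps \cite{Elton,DF,Steinsaltz,WuShao}, which excludes many ergodic models.

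Doukhan and Truquet \cite{DT} showed that ergodicity cannot replace contraction. They gave uniformly ergodic discontinuous models without a natural representation. For smooth scalar models, they proved under an integrability condition that a positive Lyapunov exponent prevents trajectories driven by the same noise from merging. They left two questions open. Does a negative exponent suffice to recover the natural representation? And what happens for models, such as threshold autoregressions, whose ergodicity comes from a drift condition?

A negative exponent only says that nearby trajectories merge. By a theorem of Le Jan \cite{LeJan}, extended in \cite{FGS,Newman2}, trajectories then gather in a finite number $N$ of clusters. For general random maps, a negative exponent does not imply synchronization \cite{SV}. The criteria of Baxendale \cite{Bax}, Flandoli, Gess and Scheutzow \cite{FGS} and Newman \cite{Newman} obtain $N=1$ from an additional hypothesis, which says that the noise can bring distant points together. For \eqref{ar} with $d=1$ and $r$ bounded and continuous, this is easy to check, since $\inf_x|r(x+h)-r(x)|=0$ by the intermediate value theorem. That argument already fails for $r(x_1,x_2)=(\cos x_1,\sin x_1)$, and it says nothing about thresholds. Moreover, in discrete time the difference of two trajectories moves by jumps, so it cannot be steered infinitesimally as for a diffusion.

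The purpose of this paper is to remove the additional hypothesis. We assume that the noise has an almost everywhere positive density, that an invariant probability exists, that the pointwise Lipschitz constant of $r$ is log-integrable, and that the exponent is negative. The starting point is that the first counterexample of \cite{DT}, built on alternating intervals, is a tiling of the line. Theorem~\ref{tiling} shows that this is the only way to fail: $N$ translates of the basin of any cluster tile $\R^d$, and the natural representation exists if and only if $N=1$. Our main results are that $N=1$ whenever $r$ is continuous (Theorem~\ref{main}) and whenever $r$ is piecewise affine with finitely many polyhedral regimes (Theorem~\ref{threshold}). Theorem~\ref{rate} adds geometric decay of $\delta_q(n)$ under drift and moment conditions, for Lipschitz models and for threshold models with bounded marginal noise densities.

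Three tools are borrowed. The cliques of Section~\ref{s2} and the subgroup $K$ of Section~\ref{s3} are analogues of the cliques and stable pairs used for the road colouring problem \cite{CKK,Trahtman}. The Fourier criterion in Section~\ref{s4} is standard in tiling theory \cite{Kol}. Sliding deformations of tilings of tori were studied in \cite{GGRT}, which suggested the approach of Section~\ref{s3}, although no result of that paper is used. The main new step is that the dynamics forces every deformation involving a minimal number of points to be a translation.

Section~\ref{s2} establishes the tiling obstruction and gives two counterexamples. Sections~\ref{s3} and~\ref{s4} treat continuous and threshold models. Section~\ref{s5} proves geometric decay and gives applications, including models that are additive in several lags. We end with open problems.

\section{Tilings and pathological examples}\label{s2}

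\subsection{Assumptions and local stability}

Let $r:\R^d\to\R^d$ be Borel, and set
\[
\varrho(x,y)=\min\{|x-y|,1\},\qquad
\ell(x)=\sup_{y\ne x}\frac{\varrho(r(x),r(y))}{\varrho(x,y)}.
\]
Suprema of this kind are universally measurable, and all $\sigma$-fields are completed. We use two assumptions.
\begin{itemize}
\item[\bf A1] The $\varepsilon_t$ are i.i.d.\ with an almost everywhere positive density, and the chain \eqref{ar} has an invariant probability $\pi$.
\item[\bf A2] $\int\log_+\ell\,d\pi<\infty$.
\end{itemize}
Under A1, the measure $\pi$ and all transition probabilities are equivalent to Lebesgue measure. By Doob's theorem \cite{KS}, the chain converges to $\pi$ in total variation from every starting point. We denote by $(X_t)_{t\in\Z}$ the stationary chain, which is therefore mixing.

We call \eqref{ar} a \emph{threshold model} if $r$ is affine on each cell of a finite arrangement of hyperplanes, a cell being a component of the complement of their union. Assumption A2 holds if $r$ is Lipschitz. For a threshold model, $\ell(x)$ is at most a constant plus the inverse distance from $x$ to the hyperplanes. So A2 holds if the noise has \emph{bounded marginals}, meaning that $e\cdot\varepsilon_0$ has a bounded density for each $e\neq0$.

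Under A1 and A2, $\ell$ is finite almost everywhere, so $r$ is differentiable almost everywhere by Stepanov's theorem \cite[3.1.9]{Federer}, with $\|Dr\|\le\ell$. By subadditivity, the top Lyapunov exponent
\[
\lambda=\lim_{n\to\infty}\frac1n\,\E\log\|Dr(X_{n-1})\cdots Dr(X_0)\|\in[-\infty,\infty)
\]
exists. For $d=1$ it equals $\E\log|r'(X_0)|$.

Write $f_s^t=f_t\circ\cdots\circ f_s$. It is convenient to observe the chain just before the noise is added, so we set
\[
G_0(x)=x,\qquad G_n(x)=r\big(G_{n-1}(x)+\varepsilon_n\big).
\]
Then
\begin{equation}\label{fG}
f_1^n(x)=G_{n-1}(r(x))+\varepsilon_n,\qquad
G_n(x)+\varepsilon_{n+1}=f_2^{n+1}(x+\varepsilon_1).
\end{equation}
For every $x$, the law of $G_n(x)$ converges in total variation to that of $r(X_0)$.

\begin{lemma}\label{local}
Assume A1, A2 and $\lambda<0$, and let $0<c<-\lambda$. For $C\ge1$, let $S_C(x)$ be the event that
\[
|G_n(x+h)-G_n(x)|\le Ce^{-cn}|h|\quad\mbox{for all }n\ge0\mbox{ and }|h|\le1/C.
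\]
Then, for every bounded set $B$,
\begin{equation}\label{LS}
\lim_{C\to\infty}\inf_{x\in B}\P(S_C(x))=1.
\end{equation}
\end{lemma}

\begin{proof}
Fix $c<c'<-\lambda$. For $m\ge1$ and $0<\eta<1$, put
\[
L_k=\sup_{0<|h|\le\eta}\frac{\varrho\big(f_{km+1}^{km+m}(X_{km}+h),X_{km+m}\big)}{|h|}.
\]
We have $L_0\le\prod_{t=0}^{m-1}\ell(X_t)$, and $L_0$ decreases a.s.\ to $\|Dr(X_{m-1})\cdots Dr(X_0)\|$ as $\eta\downarrow0$. By monotone convergence, we can choose $m$ and $\eta$ with $\E\log L_0<-c'm$. The ergodic theorem gives a finite random $C_0\geq1$ such that $L_0\cdots L_{k-1}\le C_0e^{-c'mk}$ for all $k$. For $|h|\le\eta/C_0$, induction on $k$ yields
\[
|f_1^{km}(X_0+h)-X_{km}|\le L_0\cdots L_{k-1}|h|\le\eta.
\]
Between times $km$ and $km+m$, the distance $\varrho$ is multiplied by at most $\prod_{t=km}^{km+m-1}\max\{1,\ell(X_t)\}$, which is $e^{o(k)}$ a.s.\ by A2. Hence a.s.\ there is $C$ such that $|f_1^n(X_0+h)-X_n|\le Ce^{-cn}|h|$ for all $n$ and $|h|\le1/C$.

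The laws of $(x+\varepsilon_1,\varepsilon_2,\ldots)$ and $(X_0,\varepsilon_1,\ldots)$ are equivalent. By \eqref{fG}, $\P(S_C(x))\uparrow1$ for each $x$. The law of $x+\varepsilon_1$ is continuous in $x$ for total variation, so $\P(S_C(x))$ is continuous in $x$. Dini's theorem concludes.
\end{proof}

\subsection{The tiling obstruction}

Write $x\sim y$ if $|G_n(x)-G_n(y)|\to0$. The classes of this random equivalence relation are called \emph{colours}, and we set
\[
s(x,y)=\P(x\sim y).
\]
Let $O$ be the random open set of points having a neighbourhood $B$ with $\operatorname{diam}G_n(B)\to0$. By \eqref{LS}, each given point lies in $O$ a.s., so a.s.\ the complement of $O$ is Lebesgue null. A \emph{basin} is a nonempty intersection of a colour with $O$. Basins are open.

A deterministic tuple $a=(a_1,\ldots,a_k)$ is a \emph{$k$-clique} if a.s.\ its points have distinct colours, that is, if $s(a_i,a_j)=0$ for $i\ne j$. Two $k$-cliques are \emph{equivalent}, written $a\approx b$, if a.s.\ they carry the same set of colours, that is, if $\sum_{i,j}s(a_i,b_j)=k$. Maps and translations act on tuples coordinatewise.

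\begin{lemma}\label{facts}
Assume A1 and \eqref{LS} for some $c>0$.
\begin{enumerate}[(a)]
\item The function $s$ is continuous, and $s(G_n(x),G_n(y))=\P(x\sim y\mid\varepsilon_1,\ldots,\varepsilon_n)\to\one_{\{x\sim y\}}$ a.s.
\item Given finitely many points, a.s.\ their images under $G_n$ converge along a common subsequence. Along any such subsequence, the limits of points with distinct colours form a clique.
\item An almost sure statement about which of finitely many given points share a colour remains true after a common translation of these points.
\item Being a clique and being equivalent are closed conditions. They are preserved by $a\mapsto r(a+y)$ for almost every $y$, and for every $y$ if $r$ is continuous.
\item There is $c_0>0$ such that the points of any clique are at mutual distances at least $c_0$. The sizes of cliques are bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
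(a) We have $|s(x,y)-s(x',y')|\le\P(x\not\sim x')+\P(y\not\sim y')$, which tends to $0$ as $(x',y')\to(x,y)$ by \eqref{LS}. The rest follows from the Markov property and L\'evy's zero--one law.

(b) By tightness and Fatou's lemma, $\liminf_n\max_i|G_n(x_i)|<\infty$ a.s. Then apply (a).

(c) Translating the points by $y$ amounts to replacing $\varepsilon_1$ by $\varepsilon_1+y$, which preserves null sets.

(d) Closedness follows from (a). Moreover $s(x,x')=\E s(r(x+\varepsilon_1),r(x'+\varepsilon_1))$. As $s\geq 0$, cliques are preserved for almost every $y$. As $\sum_{i,j}s(a_i,b_j)\le k$ for all $k$-cliques, so is equivalence. If $r$ is continuous, closedness extends this to every $y$.

(e) We have $s(0,h)>0$ for small $h$, so (c) gives $c_0$. Choose a ball $B_0$ with $\P(r(X_0)\in B_0)>1/2$. Then
\begin{equation}\label{ball}
\lim_{n\to\infty}\P(G_n(x)\in B_0)>1/2\qquad\mbox{for every }x.
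\end{equation}
If $a$ is a $k$-clique, then $G_n(a)$ is a.s.\ a clique, and for large $n$ it has on average more than $k/2$ points in $B_0$. So $k/2$ is bounded by the largest size of a $c_0$-separated subset of $B_0$.
\end{proof}

Let $N$ be the largest size of a clique. By (b), a given finite set carries at most $N$ colours a.s. In particular, all $N$-cliques are equivalent. The finiteness of the number of basins below is a form of Le Jan's theorem \cite{LeJan,Newman2}. The identity \eqref{tile} comes from the additivity of the noise.

\begin{theorem}\label{tiling}
Assume A1, A2 and $\lambda<0$, and let $a$ be an $N$-clique. Almost surely there are exactly $N$ basins, and each basin $A$ satisfies
\begin{equation}\label{tile}
\sum_{j=1}^N\one_A(x+a_j)=1\quad\mbox{for almost every }x\in\R^d.
\end{equation}
The natural representation exists if and only if $N=1$. In that case, for all $x,y\in\R^d$,
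\begin{equation}\label{sync}
\limsup_{n\to\infty}\frac1n\log|G_n(x)-G_n(y)|\le\lambda\quad\mbox{a.s.},
\end{equation}
and the same holds with $f_1^n$ in place of $G_n$.
\end{theorem}

\begin{proof}
Every basin contains a rational point, so a.s.\ there are at most $N$ basins. For each $x$, the points of the clique $a+x$ lie a.s.\ in $N$ different basins. Fubini's theorem gives \eqref{tile}.

Suppose $N=1$, so that $s\equiv1$. Let $0<c<-\lambda$ and $\eta>0$. Choose a bounded $B$ with $\P(G_n(x)\in B)\ge1-\eta$ for all $n$. Then choose $C$ with $\inf_{z\in B}\P(S_C(z))\ge1-\eta$, and $n$ with $\P(|G_n(x)-G_n(y)|>1/C)\le\eta$. By the Markov property, with probability at least $1-3\eta$ we have $|G_{n+k}(x)-G_{n+k}(y)|\le e^{-ck}$ for all $k$. This proves \eqref{sync}, and \eqref{fG} transfers it to $f_1^n$. Now $f_{-n+1}^0(x)-X_0$ has the law of $f_1^n(x)-f_1^n(X_0)$. Hence $f_{-n+1}^0(x)\to X_0$ in probability, which gives \eqref{BS}.

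Conversely, assume \eqref{BS}. We begin as in \cite[Proposition 2.1]{DT}. Let $X_0'$ be obtained by applying $H$ to an independent copy of $(\varepsilon_t)_{t\le0}$. Since $H$ is a limit in probability of functions of finitely many coordinates, $f_1^n(X_0)-f_1^n(X_0')\to0$ in probability. By \eqref{fG}, tightness and Lemma~\ref{facts}(a), this convergence is almost sure. The law $\pi\otimes\pi$ of $(X_0,X_0')$ is equivalent to Lebesgue measure. So a.s.\ there is a conull set of starting points whose trajectories under $f_1^n$ all merge. The same holds for $f_2^n$, and $x+\varepsilon_1$ and $y+\varepsilon_1$ lie a.s.\ in the corresponding set. Thus $s\equiv1$.
\end{proof}

\subsection{Two discontinuous examples}\label{examples}

In both examples the noise is standard Gaussian.

\paragraph{Every periodic polyhedral tiling gives an obstruction.}
Let $A$ be a lattice-periodic, locally finite union of polyhedra, and suppose that $\sum_{j=1}^k\one_A(x+a_j)=1$ almost everywhere. Put $r=a_j$ on $A-a_j$, with any Borel choice among these values on the boundaries. The chain is uniformly ergodic, A2 holds, and $\lambda=-\infty$. For almost every $y$, we have $r(y+a_i)=a_j$ exactly when $y+a_i+a_j\in A$. For each $j$ this holds for exactly one $i$, so $r(a+y)$ is a permutation of $a$. Hence $a$ is a clique, and $N=k$ because $r$ takes only $k$ values. Alternating intervals with $k=2$ give the example of \cite[Section 2.1]{DT}.

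\paragraph{One jump is enough.}
Let $d=1$ and
\[
r(x)=x-2\operatorname{sign}(x)+\frac{\sin(2\pi x)}{4\pi}.
\]
The function $V(x)=e^{|x|}$ satisfies the drift condition \eqref{drift} below and compact sets are small, so the chain is geometrically ergodic. Assumption A2 holds. The density of $X_0$ modulo $1$ is within $2\sum_{k\ge1}e^{-2\pi^2k^2}<10^{-8}$ of $1$. So $\lambda$ is within $10^{-8}$ of
\[
\int_0^1\log\Big(1+\frac{\cos 2\pi x}{2}\Big)dx=\log\frac{2+\sqrt3}{4}<-0.06.
\]
However, two points whose difference is an odd integer keep this property forever. Thus $N\ge2$, and there is no natural representation.

\section{Continuous models}\label{s3}

\subsection{The main result}

\begin{theorem}\label{main}
Assume A1 and A2. If $r$ is continuous and $\lambda<0$, then $N=1$. Hence the natural representation \eqref{BS} exists and \eqref{sync} holds for all $x,y\in\R^d$.
\end{theorem}

\begin{remark}
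The function $r$ need not be bounded or injective, and its Jacobian may vanish on open sets. No rate of ergodicity is required.
\end{remark}

We prove by induction on $d$ that A1, continuity and \eqref{LS} for some $c>0$ imply $s\equiv1$. The case $d=0$ is trivial, so let $d\geq1$.

By Lemma~\ref{facts}, $K=\{h:s(0,h)=1\}$ is a closed subgroup of $\R^d$, and $s(x,y)=1$ if and only if $x-y\in K$. Its identity component $K_0$ is a linear subspace. Lemma~\ref{facts}(d) for $1$-cliques, together with connectedness, gives $r(x+K_0)\subset r(x)+K_0$. So \eqref{ar} induces a continuous autoregression on $\R^d/K_0$, which inherits A1 and \eqref{LS}.

If $K_0\ne\{0\}$, the induction hypothesis gives $\operatorname{dist}(G_n(x)-G_n(y),K_0)\to0$ a.s. Then $s(G_n(x),G_n(y))\to1$ along a subsequence by Lemma~\ref{facts}(b), and $s\equiv1$ by (a). It remains to derive a contradiction from the assumption, kept for the rest of this section, that
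\begin{equation}\label{discrete}
K\mbox{ is discrete.}
\end{equation}

\subsection{Minimal deformations are translations}

A \emph{deformation of size $k$} is a compact connected subset of $(\R^d)^k$, not reduced to a point, which consists of pairwise equivalent cliques. Translating an $N$-clique along a segment gives a deformation of size $N$. Let $\nu$ be the smallest size of a deformation. By \eqref{discrete}, $\nu\ge2$.

The first lemma says that in a deformation of size $\nu$, no point can change colour unless all of them do.

\begin{lemma}\label{simul}
Let $I$ be a nondegenerate compact interval and $\gamma=(\gamma_1,\ldots,\gamma_\nu)$ a continuous path on $I$ of pairwise equivalent $\nu$-cliques. Let $M_i$ be the event that the points $\gamma_i(\theta)$, $\theta\in I\cap\mathbb Q$, all have the same colour. Then the events $M_1,\ldots,M_\nu$ coincide a.s.
\end{lemma}

\begin{proof}
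Suppose, after relabelling, that $\P(M_\nu\setminus M_1)>0$. By Lemma~\ref{facts}(a) and continuity,
\[
\mu_n:=\min_{\theta,\theta'\in I}s\big(G_n(\gamma_\nu(\theta)),G_n(\gamma_\nu(\theta'))\big)\ge\P(M_\nu\mid\varepsilon_1,\ldots,\varepsilon_n).
\]
So $\mu_n\to1$ a.s.\ on $M_\nu$. Fix a realization in $M_\nu\setminus M_1$ for which this holds, and for which Lemma~\ref{facts}(b) holds for all finite sets of points $\gamma_i(\theta)$ with $\theta$ rational. There are rational $\theta_0<\theta_1$ with $\gamma_1(\theta_0)\not\sim\gamma_1(\theta_1)$. Along a subsequence,
\[
G_n(\gamma(\theta_0))\to a,\qquad G_n(\gamma(\theta_1))\to a',\qquad s(a_1,a_1')=0.
\]
In particular $a\ne a'$. Start the path $\theta\mapsto G_n(\gamma(\theta))$ at $\theta_0$, and stop it when it first reaches distance $|a-a'|/2$ from its starting point. The resulting sets are compact, connected and uniformly bounded. Along a further subsequence they converge in the Hausdorff metric to a compact connected set $\Gamma$, which contains $a$ and is not a point. By Lemma~\ref{facts}(d), each $b\in\Gamma$ is a clique equivalent to $a$.

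Since $\mu_n\to1$, each $b\in\Gamma$ satisfies $b_\nu\in a_\nu+K$. By \eqref{discrete} and connectedness, $b_\nu=a_\nu$. Deleting this constant coordinate gives a deformation of size $\nu-1$, which is impossible.
\end{proof}

For a $\nu$-clique $a$, let $[a]$ be its equivalence class. The set $\{v\in\R^d:a+v\approx a\}$ is a closed subgroup. Its identity component is a linear subspace, denoted by $T_a$. Note that $T_{a+y}=T_a$.

\begin{lemma}\label{slide}
The connected component of $a$ in $[a]$ is $\{a+v:v\in T_a\}$.
\end{lemma}

\begin{proof}
It suffices to show that the differences $b_j-b_i$ take only countably many values for $b\in[a]$, since they are then constant on connected subsets.

\emph{Step 1: reduction to analytic arcs.}
Let $\phi$ be the standard Gaussian density on $\R^d$, and put $u_A=\one_A*\phi$ for each basin $A$. Since $s(x,y)=\E\sum_A\one_A(x)\one_A(y)$, the function
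\[
(x,y)\mapsto\int\E\sum_Au_A(x+z)u_A(y+z)\,\phi(z)\,dz
\]
is the convolution of the bounded function $s$ with a nondegenerate Gaussian density on $\R^{2d}$. It is therefore real analytic. Expanding the square shows that
\[
\Psi(b)=\int\E\sum_A\Big(\sum_ju_A(b_j+z)-\sum_ju_A(a_j+z)\Big)^2\phi(z)\,dz
\]
is real analytic on $(\R^d)^\nu$. Convolution with $\phi$ is injective on $L^\infty$. So $\Psi(b)=0$ if and only if, a.s., $\sum_j\one_A(b_j+z)=\sum_j\one_A(a_j+z)$ for every basin $A$ and almost every $z$. By Fubini's theorem and Lemma~\ref{facts}(c), this means that $b\in[a]$.

The zero set of a real analytic function is a countable union of connected analytic submanifolds \cite[Section 2]{BM}. It is thus enough to take an analytic arc $\gamma:(-1,1)\to[a]$ and to prove that $h(\theta)=\gamma_j(\theta)-\gamma_i(\theta)$ is constant.

\emph{Step 2: comparison of the boundaries crossed by two points.}
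Let $E_i$ be the linear span of the vectors $\gamma_i'(\theta)$. By analyticity, this span is unchanged if $\theta$ is restricted to an open subinterval. Let $R_i$ be the random open set of points near which $\partial_v\one_A=0$, in the sense of distributions, for all $v\in E_i$ and all basins $A$. It contains $O$, so it is conull.

Let $M_i(x,I)$ be the event of Lemma~\ref{simul} for the path $x+\gamma$ restricted to $I$. By that lemma and Fubini's theorem, the following holds a.s. For almost every $x$, all points $x+\gamma_l(\theta)$ with $\theta$ rational lie in $O$, and for all intervals $I$ with rational endpoints,
\begin{equation}\label{MiMj}
M_i(x,I)\mbox{ holds if and only if }M_j(x,I)\mbox{ holds}.
\end{equation}
Fix such a realization. We claim that, for any $x_0$ and $\theta_0$, the point $z=x_0+\gamma_i(\theta_0)$ lies in $R_i$ if and only if there is such an interval $I$, with $\theta_0$ in its interior, for which $M_i(x,I)$ holds for almost every $x$ near $x_0$.

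If $z\in R_i$, each $\one_A$ is almost everywhere invariant along $E_i$ in a ball around $z$. Since $\gamma_i(\theta)-\gamma_i(\theta')\in E_i$, any sufficiently short $I$ works. Conversely, suppose that such an $I$ exists, and let $u$ be a mollification of $\one_A$ at a small scale. Then $u(x+\gamma_i(\theta))$ is constant in $\theta\in I$ for $x$ near $x_0$. Hence $\nabla u(y)\cdot\gamma_i'(\theta)=0$ for $y$ near $z$ and $\theta$ near $\theta_0$, in neighbourhoods that do not depend on the scale. These vectors $\gamma_i'(\theta)$ span $E_i$. Letting the scale tend to zero gives $z\in R_i$ and proves the claim.

The claim for $i$ and for $j$, together with \eqref{MiMj}, gives
\begin{equation}\label{RiRj}
R_j=R_i+h(\theta)\qquad\mbox{for every }\theta.
\end{equation}

\emph{Step 3: conclusion.}
Let $E$ be the linear span of the vectors $h(\theta)-h(0)$. It is a deterministic subspace of $E_i+E_j$. The translations preserving an open set form a closed subgroup, and a closed subgroup containing a curve through $0$ contains its linear span. By \eqref{RiRj}, the open conull set $R_i\cap R_j$ is therefore invariant under $E$. On this set, $\partial_w\one_A=0$ for all $w\in E$. Consequently $\one_A(\cdot+w)=\one_A$ almost everywhere, for every basin $A$.

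This holds a.s., so $E\subset K$ by Fubini's theorem and Lemma~\ref{facts}(c). By \eqref{discrete}, $E=\{0\}$ and $h$ is constant.
\end{proof}

\subsection{End of the proof of Theorem~\ref{main}}

Let $a$ be a $\nu$-clique and $y\in\R^d$. The cliques $r(a+y+v)$, $v\in T_a$, form a connected subset of $[r(a+y)]$. By Lemma~\ref{slide}, for every $v\in T_a$,
\begin{equation}\label{star}
r(a_j+y+v)-r(a_j+y)\ \mbox{ does not depend on }j\mbox{ and belongs to }T_{r(a+y)}.
\end{equation}
Call a $\nu$-clique $b$ \emph{aligned} if all the differences $b_j-b_1$ belong to $T_b$. We show that an aligned clique exists, and then that this contradicts ergodicity.

\paragraph{Existence of an aligned clique.}
Let $\mathcal T$ be the closure of the family of all $T_a$ in the compact space of linear subspaces of $\R^d$. By \eqref{star}, continuity and compactness, for each $T\in\mathcal T$ and $z\in\R^d$ there is $T'\in\mathcal T$ with $r(z+T)\subset r(z)+T'$.

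Let $k$ be the largest size of a clique contained in a member of $\mathcal T$. Then a given finite subset of any $T\in\mathcal T$ carries at most $k$ colours a.s. Indeed, $G_n(T)\subset G_n(0)+T_n$ for some $T_n\in\mathcal T$. Apply Lemma~\ref{facts}(b) to the given points and $0$, and extract a further subsequence along which $T_n$ converges. Then $k+1$ distinct colours would give a $(k+1)$-clique in a translate of a member of $\mathcal T$.

We have $k\le\nu$. For $x\in T_a$, the point $a_1+x$ has a.s.\ one of the $\nu$ colours of $a$. By Lemma~\ref{facts}(c), any $\nu+1$ points of $T_a$ thus satisfy $\sum_{i<j}s(x_i,x_j)\ge1$. This inequality extends to all members of $\mathcal T$ by continuity.

We also have $k\ge2$. Indeed, a deformation of size $\nu$ exists, so $T_a\ne\{0\}$ for some $a$ by Lemma~\ref{slide}, whereas $k=1$ would imply $T_a\subset K$.

Now let $b$ be a $k$-clique contained in some $T\in\mathcal T$, so that $T\ne\{0\}$. For $v\in T$, the cliques $b$ and $b+v$ together carry at most $k$ colours, so $b+v\approx b$. This yields a deformation of size $k$. Hence $k=\nu$ and $T\subset T_b$, and $b$ is aligned.

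\paragraph{The contradiction.}
Let $b$ be aligned and $h=b_2-b_1$. Taking $v=b_j-b_1$ in \eqref{star} shows that $r(b+y)$ is aligned for every $y$. Taking $v=h$ and comparing $j=1$ with $j=2$ gives
\[
r(z+2h)-r(z+h)=r(z+h)-r(z),\qquad z\in\R^d.
\]
So $r$ maps each arithmetic progression of step $h$ to an arithmetic progression. By induction on $n$, the clique $G_n(b)$ is aligned and
\[
G_n(b_1+lh)-G_n(b_1)=l\big(G_n(b_2)-G_n(b_1)\big),\qquad l\in\Z.
\]
The right-hand side has norm at least $|l|c_0$. Choose $l$ with $lc_0>\operatorname{diam}B_0$. Then $G_n(b_1+lh)$ and $G_n(b_1)$ never lie in $B_0$ at the same time. This contradicts \eqref{ball}.\hfill$\square$

\section{Threshold models}\label{s4}

The examples of Section~\ref{examples} have either infinitely many affine regimes or two nonlinear regimes. With finitely many affine regimes the obstruction disappears, even if some regimes are expanding.

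\begin{theorem}\label{threshold}
Consider a threshold model on $\R^d$ satisfying A1 and A2. If $\lambda<0$, then $N=1$. Hence the natural representation \eqref{BS} exists and \eqref{sync} holds for all $x,y\in\R^d$.
\end{theorem}

By a \emph{step function} we mean a complex function that is constant on each cell of a finite arrangement of hyperplanes.

\begin{lemma}\label{step}
Let $k\geq1$, let $w_1,\ldots,w_k$ be complex numbers with positive real parts, and let $a_1,\ldots,a_k\in\R^d$. If a step function $\psi$ satisfies $\sum_jw_j\psi(x+a_j)=0$ almost everywhere, then $\psi=0$ almost everywhere.
\end{lemma}

\begin{proof}
We use induction on $d$. If $\psi$ is almost everywhere constant, in particular if $d=0$, the result follows from $\sum_jw_j\ne0$. Otherwise $\psi$ has a nonzero jump across some hyperplane $\{e\cdot x=t\}$. For this $e$, choose the largest such $t$. The jump $\psi^*$ is a nonzero step function on that hyperplane.

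Let $t_0=\min_je\cdot a_j$ and $J=\{j:e\cdot a_j=t_0\}$. If $e\cdot x=t-t_0$, then $e\cdot(x+a_j)\ge t$, with equality exactly for $j\in J$. Taking the jump of the given identity across $\{e\cdot x=t-t_0\}$ therefore yields $\sum_{j\in J}w_j\psi^*(x+a_j)=0$ almost everywhere on this hyperplane. The induction hypothesis gives $\psi^*=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Suppose $N\ge2$. By Theorem~\ref{tiling}, there is a set $A$ satisfying \eqref{tile} for every $a$ in a countable dense subset of the $N$-cliques. The bounded function $u=\one_A-1/N$ is nonzero, so we can choose $\xi$ in the support of its distributional Fourier transform $\widehat u$. The identity $\sum_ju(\cdot+a_j)=0$ says that the smooth function $\zeta\mapsto\sum_je^{i\zeta\cdot a_j}$ annihilates $\widehat u$. It must vanish at $\xi$. By density,
\[
\sum_{j=1}^Ne^{i\xi\cdot a_j}=0\qquad\mbox{for every $N$-clique }a.
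\]
The vector $\xi$ is now fixed. Take an $N$-clique $a$. For each $x$, the tuple $G_n(a+x)$ is a.s.\ an $N$-clique. So a.s., for all $n$,
\begin{equation}\label{exp}
\sum_{j=1}^N\exp\big(i\xi\cdot G_n(x+a_j)\big)=0\qquad\mbox{for almost every }x.
\end{equation}

Almost surely, $G_n$ is affine on each cell of a finite arrangement. This follows by induction, because $\varepsilon_n$ has a density, so that a.s.\ no affine piece of $G_{n-1}+\varepsilon_n$ has its image inside a threshold hyperplane. For the same reason $G_n$ is a.s.\ affine near $0$. Grouping the cells according to the value $\zeta$ of $(DG_n)^{\top}\xi$, we obtain a finite sum
\[
\exp\big(i\xi\cdot G_n(x)\big)=\sum_\zeta\psi_\zeta(x)e^{i\zeta\cdot x}
\]
with step functions $\psi_\zeta$. Almost every point has a neighbourhood on which all the functions $\psi_\zeta(\cdot+a_j)$ are constant. Distinct exponentials are linearly independent on any open set, so \eqref{exp} gives, for each $\zeta$,
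\[
\sum_{j=1}^Ne^{i\zeta\cdot a_j}\psi_\zeta(x+a_j)=0\qquad\mbox{for almost every }x.
\]
Take $\zeta=DG_n(0)^{\top}\xi$, so that $|\psi_\zeta|=1$ almost everywhere near $0$. By Lemma~\ref{local}, $DG_n(0)\to0$ a.s. For large $n$, all the numbers $e^{i\zeta\cdot a_j}$ thus have positive real parts. This contradicts Lemma~\ref{step}.
\end{proof}

\section{Geometric decay of the functional dependence coefficients}\label{s5}

\subsection{Models with a drift condition}

Suppose that there are a Borel function $V:\R^d\to[1,\infty)$ with bounded sublevel sets and constants $0\le\kappa<1$ and $b<\infty$ such that
\begin{equation}\label{drift}
\E V(r(x)+\varepsilon_0)\le\kappa V(x)+b,\qquad x\in\R^d.
\end{equation}

\begin{theorem}\label{rate}
Assume A1, \eqref{drift} and $\lambda<0$. Suppose that $r$ is Lipschitz, or that \eqref{ar} is a threshold model whose noise has bounded marginals. Then the natural representation exists and $\E\varrho(X_n,X_n^*)$ decays geometrically. If $q\ge1$, and either $r$ is bounded or $\E|X_0|^{q'}<\infty$ for some $q'>q$, then there are $C<\infty$ and $\rho<1$ such that
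\[
\delta_q(n)\le C\rho^n,\qquad n\ge1.
\]
\end{theorem}

\begin{proof}
Assumption A2 holds, so $N=1$ by Theorem~\ref{main} or Theorem~\ref{threshold}. We use a distance weighted by the drift function, as in \cite{HMS}.

There is $L\ge1$ such that $\E\varrho(G_1(x),G_1(y))\le L\varrho(x,y)$ for all $x,y$. This is clear if $r$ is Lipschitz. In the threshold case it holds because the segment $[x+\varepsilon_1,y+\varepsilon_1]$ meets a threshold with probability $O(|x-y|)$. For $x\ne y$, the ratio
\[
\Delta_m=\frac{\varrho(G_m(x),G_m(y))}{\varrho(x,y)}
\]
thus satisfies $\E\Delta_m\le L^m$.

\emph{Step 1: contraction in probability on bounded sets.}
Fix $0<c<c'<-\lambda$. We claim that, for every bounded set $B$,
\begin{equation}\label{pm}
p_m:=\sup_{x,y\in B,\ x\ne y}\P(\Delta_m>e^{-cm})\longrightarrow0.
\end{equation}
Let $\eta>0$. Apply Lemma~\ref{local} with rate $c'$, and choose $C$ with $\inf_{x\in B}\P(S_C(x))\ge1-\eta$. If $|x-y|\le1/C$, then $\Delta_m\le Ce^{-c'm}$ on $S_C(x)$. Otherwise, let $x',y'$ be points nearest to $x,y$ in a fixed finite $1/C$-net of $B$. On $S_C(x')\cap S_C(y')$,
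\[
\Delta_m\le C\big(2e^{-c'm}+|G_m(x')-G_m(y')|\big).
\]
Applying \eqref{sync} to the finitely many pairs $(x',y')$ gives $\limsup_mp_m\le2\eta$, which proves \eqref{pm}.

\emph{Step 2: a contracting function.}
Put $U(x)=\E V(x+\varepsilon_0)$. Its sublevel sets are bounded, and $\E U(G_1(x))\le\kappa U(x)+b$. Consider a pair with $W(x,y):=U(x)+U(y)<\infty$, and write $Z_n=(G_n(x),G_n(y))$.

Choose $\kappa_1\in(\kappa,1)$, and $R$ such that $\kappa w+2b\le\kappa_1w$ for $w>R$. Choose $\beta\ge1$ with $L\kappa_1^\beta<1$. For an integer $m\ge\beta$, define
\[
\alpha=\frac1{2m},\qquad F=(\varrho\,W^\beta)^\alpha.
\]
Note that $\alpha(1+\beta)\le1$. If $W(Z_0)>R$, H\"older's inequality gives
\[
\E F(Z_1)\le(L\kappa_1^\beta)^\alpha F(Z_0).
\]
If $W(Z_0)\le R$, then $\E W(Z_m)\le R':=R+2b/(1-\kappa)$. With $B=\{U\le R\}$ in \eqref{pm}, H\"older's inequality also gives $\E\Delta_m^{1/m}\le e^{-c}+Lp_m^{1-1/m}$. Since $W\ge1$, the Cauchy--Schwarz and Jensen inequalities yield
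\[
\E F(Z_m)\le\big(e^{-c}+Lp_m^{1-1/m}\big)^{1/2}(R')^{\beta/(2m)}F(Z_0).
\]
The factor on the right tends to $e^{-c/2}$ as $m\to\infty$. Fix $m$ for which it is less than $1$, and let $\rho_0<1$ be the larger of the two contraction factors. Both bounds are trivial if $x=y$.

\emph{Step 3: conclusion.}
Let $\tau_0=0$. Set $\tau_{k+1}=\tau_k+1$ if $W(Z_{\tau_k})>R$, and $\tau_{k+1}=\tau_k+m$ otherwise. By the strong Markov property, $\E F(Z_{\tau_k})\le\rho_0^kF(Z_0)$. Every $n$ is of the form $\tau_k+j$ with $k\ge\lfloor n/m\rfloor$ and $0\le j<m$. Using $\varrho\le F\le W$, we get
\begin{equation}\label{geom}
\E\varrho(Z_n)\le\sum_{k\ge\lfloor n/m\rfloor}\sum_{j=0}^{m-1}L^j\,\E\varrho(Z_{\tau_k})
\le\frac{mL^m}{1-\rho_0}\,\rho_0^{\lfloor n/m\rfloor}\,W(x,y).
\end{equation}
By \eqref{fG}, $X_n-X_n^*=G_{n-1}(r(X_0))-G_{n-1}(r(X_0^*))$. Both $X_0$ and $X_0^*$ have law $\pi$, and the pair is independent of $(\varepsilon_t)_{t\geq1}$. Moreover $\E U(r(X_0))=\int V\,d\pi$, which is finite under \eqref{drift} by \cite[Theorem 14.3.7]{MT}. So \eqref{geom} shows that $e_n=\E\varrho(X_n,X_n^*)$ decays geometrically.

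If $r$ is bounded, then $X_n-X_n^*$ is bounded and $\delta_q(n)^q=O(e_n)$. Otherwise, splitting according to whether $|X_n-X_n^*|\le1$ gives
\[
\delta_q(n)^q\le e_n+(2\|X_0\|_{q'})^q\,e_n^{1-q/q'}.\qedhere
\]
\end{proof}

\subsection{An explicit example}

Let $r$ be bounded and Lipschitz, and let the noise have a positive density. The chain is Feller and tight, so A1 holds. Condition \eqref{drift} holds with $\kappa=0$ for a function $V$ that grows sufficiently slowly. Thus $\lambda<0$ alone gives geometric decay of $\delta_q(n)$ for every $q\geq1$.

Consider the model $X_t=a\sin X_{t-1}+\varepsilon_t$ of \cite{DT}, with standard Gaussian noise. In $L^2$ over a period,
\[
\log|\cos x|=-\log2+\sum_{k\ge1}\frac{(-1)^{k+1}}{k}\cos2kx.
\]
The periodized density of $X_0$ is bounded and $|\E\cos2kX_0|\le e^{-2k^2}$. So, for $a\neq0$,
\[
\Big|\lambda-\log\frac{|a|}2\Big|\le\sum_{k\ge1}\frac{e^{-2k^2}}k<0.136.
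\]
The natural coefficients therefore decay geometrically for $|a|\le1.74$, whereas $r$ is a contraction only for $|a|<1$. For $|a|\ge2.3$ the exponent is positive, and the results of \cite[Section 3]{DT} exclude summable natural coefficients.

\subsection{Additive models with several lags}

The additive autoregressions \cite{ChenTsay}
\begin{equation}\label{naar}
X_t=\sum_{k=1}^pr_k(X_{t-k})+\varepsilon_t
\end{equation}
have degenerate noise in their usual first-order form. A change of variables nevertheless brings them within our setting.

\begin{corollary}
Let $(X_t)$ be a stationary solution of \eqref{naar} in $\R^d$, where the i.i.d.\ innovations $\varepsilon_t$ are independent of the past and have an almost everywhere positive density. Suppose that all the $r_k$ are Lipschitz, or that all are of threshold type and the noise has bounded marginals. If the products of companion matrices of the linearized recursion have a negative top Lyapunov exponent, then \eqref{BS} holds.
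\end{corollary}

\begin{proof}
Define $Y_n=(Y_n^1,\ldots,Y_n^p)\in\R^{dp}$ by
\[
Y_n^j=X_{np+j}-\sum_{k<j}r_k(X_{np+j-k})=\sum_{k\ge j}r_k(X_{np+j-k})+\varepsilon_{np+j}.
\]
The first expression shows that $Y_n$ is the image of the block $(X_{np+1},\ldots,X_{np+p})$ under a triangular bijection. This bijection and its inverse are Lipschitz in the first case and of threshold type in the second. The last sum involves only the previous block. Hence
\[
Y_n=\tilde r(Y_{n-1})+(\varepsilon_{np+1},\ldots,\varepsilon_{np+p}),
\]
where $\tilde r$ is Lipschitz or of threshold type, and A1 and A2 hold. The Jacobians of the bijection and of its inverse are bounded. So the exponent of this model is $p$ times that of \eqref{naar}, and Theorem~\ref{main} or Theorem~\ref{threshold} applies. Thus $X_0$ is a function of $(\varepsilon_t)_{t\le0}$, and stationarity gives \eqref{BS}.
\end{proof}

\section{Conclusion}

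Under A1 and A2, a negative Lyapunov exponent leaves a single obstruction to the natural representation of \eqref{ar}, namely a translational tiling carried by the dynamics. Such tilings occur for suitable discontinuous regression functions. They cannot occur for continuous functions or for finitely many affine regimes. For the Lipschitz and threshold models of Theorem~\ref{rate}, the contraction hypothesis of functional dependence theory can therefore be replaced by the condition $\lambda<0$, together with drift and moment conditions.

Several cases are not covered. The proofs rely on the fact that a translation of the initial state can be absorbed into the noise. This fails for a general function $r(X_{t-1},\ldots,X_{t-p})$ of several lags and for conditionally heteroscedastic noise, and we do not know whether Theorem~\ref{main} extends to all such continuous models. We have also not treated innovations with bounded support or the critical case $\lambda=0$.

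\begin{thebibliography}{99}\small

\bibitem{Bax} P.~H. Baxendale. Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms. In \emph{Spatial Stochastic Processes}, 189--218. Birkh\"auser, 1991.

\bibitem{BM} E. Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem{ChenTsay} R. Chen and R.~S. Tsay. Nonlinear additive ARX models. \emph{J. Amer. Statist. Assoc.}, 88:955--967, 1993.

\bibitem{CKK} K. Culik, J. Karhum\"aki and J. Kari. A note on synchronized automata and road coloring problem. \emph{Internat. J. Found. Comput. Sci.}, 13:459--471, 2002.

\bibitem{DF} P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Review}, 41:45--76, 1999.

\bibitem{DT} P. Doukhan and L. Truquet. Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567, 2026.

\bibitem{Elton} J.~H. Elton. A multiplicative ergodic theorem for Lipschitz maps. \emph{Stochastic Process. Appl.}, 34:39--47, 1990.

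\bibitem{Federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{FGS} F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise. \emph{Probab. Theory Related Fields}, 168:511--556, 2017.

\bibitem{GGRT} J. Greb\'ik, R. Greenfeld, V. Rozho\v{n} and T. Tao. Measurable tilings by abelian group actions. arXiv:2203.01511, 2022.

\bibitem{HMS} M. Hairer, J.~C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149:223--259, 2011.

\bibitem{Kol} M.~N. Kolountzakis. The study of translational tiling with Fourier analysis. In \emph{Fourier Analysis and Convexity}, 131--187. Birkh\"auser, 2004.

\bibitem{KS} A. Kulik and M. Scheutzow. A coupling approach to Doob's theorem. \emph{Rend. Lincei Mat. Appl.}, 26:83--92, 2015.

\bibitem{LeJan} Y. Le Jan. \'Equilibre statistique pour les produits de diff\'eomorphismes al\'eatoires ind\'ependants. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:111--120, 1987.

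\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{Newman} J. Newman. Necessary and sufficient conditions for stable synchronization in random dynamical systems. \emph{Ergodic Theory Dynam. Systems}, 38:1857--1875, 2018.

\bibitem{Newman2} J. Newman. Synchronisation of almost all trajectories of a random dynamical system. arXiv:1511.08831, 2015.

\bibitem{SV} M. Scheutzow and I. Vorkastner. Synchronization, Lyapunov exponents and stable manifolds for random dynamical systems. arXiv:1701.06853, 2017.

\bibitem{Steinsaltz} D. Steinsaltz. Locally contractive iterated function systems. \emph{Ann. Probab.}, 27:1952--1979, 1999.

\bibitem{Trahtman} A.~N. Trahtman. The road coloring problem. \emph{Israel J. Math.}, 172:51--60, 2009.

\bibitem{Wu} W.~B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.

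\bibitem{WuShao} W.~B. Wu and X. Shao. Limit theorems for iterated random functions. \emph{J. Appl. Probab.}, 41:425--436, 2004.

\end{thebibliography}
\end{document}
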